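# The Optimal Rate of Dual Methods for Entropy-Regularized Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the oracle complexity of the dual approach to entropy-regularized constrained Markov decision processes (CMDPs). With $n$ constraints, temperature $\tau$, discount factor $\gamma$ and multiplier radius $R$, reaching an accuracy $\varepsilon$ below the temperature takes
$$\widetilde\Theta\Big(\min\Big\{n,\ \Big(\frac{R^2}{(1-\gamma)^2\tau\varepsilon}\Big)^{1/3}\Big\}\Big)$$
calls to a regularized planner. The known $\widetilde{\mathcal O}(1/T)$ rate for the optimality gap and the constraint violation can therefore be improved to $\widetilde{\mathcal O}(1/T^3)$, and no further. The lower bound holds for randomized algorithms that know the dynamics and the reward. The upper bound is attained by a deterministic method that sees only values and gradients of the dual function and returns a single soft-max policy.

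## 1 INTRODUCTION

A CMDP asks for a policy of largest expected reward among those that meet several expected-utility requirements. Dual methods alternate between two steps. They solve an unconstrained problem whose reward is adjusted by Lagrange multipliers, and then they update the multipliers.

Ying, Ding and Lavaei (2022) showed that entropy regularization makes the dual function smooth. Accelerated gradient descent then gives a dual error $\mathcal O(1/T^2)$ after $T$ planner calls. A square-root conversion turns this into $\mathcal O(1/T)$ bounds on the policy error, the optimality gap and the constraint violation.

We ask how far these rates can be improved. Smoothness alone cannot give a dual rate beyond $1/T^2$, up to logarithms (Guzmán and Nemirovski, 2015). However, the dual function of a CMDP is a special smooth function, and all four rates turn out to be improvable.

### 1.1 Contributions

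- We construct two-action CMDPs on which every randomized algorithm has error $\Omega(1/(T^3\ln T))$ after $T\le n/400$ queries (Theorem 4.1).
- We give a dual method that matches this bound (Theorem 6.2). It needs no coverage assumption, and its number of planner calls does not depend on the numbers of states and actions.
- The bounds also match in $n$, $\tau$, $\gamma$ and $R$. In particular, linear convergence cannot set in before $\Omega(n)$ queries.

For fixed $\tau,\gamma,R$ and many constraints, the rates are as follows, up to logarithms.

| | Dual gap | Policy distance | Optimality gap plus violation |
|---|---|---|---|
| Ying et al. (2022) | $T^{-2}$ | $T^{-1}$ | $T^{-1}$ |
| This work, upper and lower bound | $T^{-3}$ | $T^{-3/2}$ | $T^{-3}$ |

### 1.2 Related Work

**Dual methods for CMDPs.** Li et al. (2021) combine acceleration with dual regularization and average the iterates. Their $\widetilde{\mathcal O}(1/\varepsilon)$ bound for standard CMDPs corresponds to $(\tau\varepsilon)^{-1/2}$ planner calls at $\tau\approx\varepsilon$. Gladin et al. (2023) obtain $\widetilde{\mathcal O}(n)$ calls with cutting planes. Lu et al. (2026) remove the coverage assumption and use dual regularization to return a single policy, with $\widetilde{\mathcal O}(\varepsilon^{-2})$ iterations for standard CMDPs.

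**Matrix games.** The closest results concern unregularized games. Karmarkar, O'Carroll and Sidford (2026) solve them with $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products. Kornowski and Shamir (2024) prove a matching deterministic lower bound, and Wu and Fang (2026) prove randomized lower bounds using Gaussian matrices.

The algorithm of Karmarkar et al. builds a model of the payoff matrix from products on both sides. A gradient of the dual function does not supply those products. We do borrow from their multi-point method the idea of tying each iterate to several earlier ones. Our lower bound uses the Gaussian conditioning technique of Braverman et al. (2020), in the two-sided form also used by Dereziński et al. (2026).

**Convex minimization.** The exponent $1/3$ is known for quadratics whose Hessian has bounded trace (Liu et al., 2023). Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) obtain faster rates from slowly moving centers of nested sets. Our smoothed model combines Kelley's cutting-plane model, the center-of-gravity method, and a Gaussian version of the entropic barrier of Bubeck and Eldan (2015).

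### 1.3 Notations

We write $H=1/(1-\gamma)$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\Pi_V$ is the orthogonal projection onto $V$. Inequalities, square roots and other scalar functions act entrywise on vectors. Constants in $\mathcal O(\cdot)$ are absolute.

## 2 PROBLEM FORMULATION

**Constrained MDP With Entropy Regularization.** The model has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$ and an initial distribution $\rho$. It also has a real reward $r$, utilities $\mathbf g(s,a)\in[0,1]^n$ and thresholds $\mathbf b\in[0,H]^n$. For a stationary policy $\pi$ and $\tau>0$, let
$$V^\pi_\tau=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\ln\pi(a_t|s_t)\big),\qquad U^\pi=\mathbb E\sum_{t\ge0}\gamma^t\mathbf g(s_t,a_t).$$
The goal is to maximize $V_\tau^\pi$ subject to $U^\pi\ge\mathbf b$. Define
$$L(\pi,\lambda)=V_\tau^\pi+\lambda^\top(U^\pi-\mathbf b),\qquad D(\lambda)=\max_\pi L(\pi,\lambda).$$
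The maximum is attained by the soft-optimal policy $\pi_\lambda$ for the reward $r+\lambda^\top\mathbf g$.

**Assumption 2.1.** There is $\lambda^\star\ge0$ with $\|\lambda^\star\|_1\le R/2$ such that $\pi^\star=\pi_{\lambda^\star}$ is feasible and $\lambda^{\star\top}(U^{\pi^\star}-\mathbf b)=0$.

For rewards in $[0,1]$ and Slater margin $\zeta$, the assumptions of Ying et al. give this with $R=2H(1+\tau\ln|\mathcal A|)/\zeta$. We write $V^\star=D(\lambda^\star)$ for the optimal value, and we set $B=RH$.

**Error Measures.** Let $\operatorname{viol}(\pi)=\max_i[b_i-U_i^\pi]_+$ and
$$E_{\rm dual}(\lambda)=D(\lambda)-V^\star,\qquad E_{\rm pr}(\pi)=|V_\tau^\pi-V^\star|+R\operatorname{viol}(\pi),$$
$$E_{\rm pol}(\pi)=\frac\tau2\sum_s\rho(s)\|\pi(\cdot|s)-\pi^\star(\cdot|s)\|_1^2 .$$

**Oracles.** The upper bound uses a weak oracle. A *planner call* takes $\lambda\ge0$ and a tolerance $\eta>0$. It finds a policy with $L(\pi,\lambda)\ge D(\lambda)-\eta$ and reports $V_\tau^\pi$ and $U^\pi$. Entropy-regularized natural policy gradient (NPG) implements a call in $\widetilde{\mathcal O}(H)$ iterations (Cen et al., 2022).

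The lower bound allows a strong oracle. The algorithm knows everything except $\mathbf g$. A *Lagrangian query* returns either the whole table $\lambda^\top\mathbf g(\cdot,\cdot)$ for a chosen $\lambda\in\mathbb R^n$, or the vector $U^\pi$ for a chosen policy. An NPG iteration on the Lagrangian costs one query. An exact planner call, at any temperature, costs two.

## 3 PROPERTIES OF THE REGULARIZED DUAL

Run a policy for $N\ge1$ steps, where $N$ is independent of the process and $\Pr(N>t)=\gamma^t$. Let $\mathsf P_\pi$ be the law of the resulting finite trajectory $\omega$. Let $\mathbf g(\omega)$ be the sum of its utilities. Then
$$U^\pi=\mathbb E_{\mathsf P_\pi}\mathbf g(\omega),\qquad 0\le g_i(\omega)\le N(\omega),\qquad \mathbb EN^2\le2H^2 .$$

**Lemma 3.1.** For every $\pi$ and $\lambda$,
$$D(\lambda)-L(\pi,\lambda)=\tau\,\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi_\lambda}).$$

Thus dual progress controls the movement of a probability distribution, and the dual gradient is the mean of a fixed function under that distribution. This is the structure that smoothness alone does not record.

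For $\lambda\ge0$, define $\operatorname{Gap}(\pi,\lambda)=D(\lambda)-V_\tau^\pi+R\operatorname{viol}(\pi)$.

**Proposition 3.2.** Under Assumption 2.1, the following hold for all $\pi$ and all $\lambda\ge0$.

1. $E_{\rm pr}(\pi)\ge E_{\rm pol}(\pi)$ and $E_{\rm dual}(\lambda)\ge E_{\rm pol}(\pi_\lambda)$.
2. If $\operatorname{Gap}(\pi,\lambda)\le\varepsilon$, then $E_{\rm dual}(\lambda)\le\varepsilon$, $E_{\rm pol}(\pi)\le\varepsilon$ and $E_{\rm pr}(\pi)\le3\varepsilon$.

The proofs are in Appendix A.

## 4 LOWER BOUND

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $m\ge1/c$ be an integer such that
$$2m\le n,\qquad m^3\ln m\le\frac{cB^2}{\tau\varepsilon},\qquad \varepsilon\ln m\le c\tau .$$
Consider a randomized algorithm that makes at most $m/200$ Lagrangian queries and outputs $(\pi,\lambda)$ with $\lambda\ge0$. Then there is a CMDP satisfying Assumption 2.1 on which, with probability at least $0.9$, all of $E_{\rm dual}(\lambda)$, $E_{\rm pol}(\pi)$ and $E_{\rm pr}(\pi)$ exceed $\varepsilon$.

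This CMDP has two actions, $3(m+1)$ states and rewards in $[0,R]$. It has Slater margin at least $H/16$, and $\rho(s)\ge1/(8m)$ for all $s$.

For $R\le1$, the instance satisfies every assumption of Ying et al. Taking $m=200T$ gives the error bound $\Omega(B^2/(\tau T^3\ln T))$ for all large $T\le n/400$.

The proof, in Appendix B, has three steps.

1. The constraints encode $G^\top p=0$. Here $G$ is a Gaussian $m\times(m-1)$ matrix, and $p$ lists the action biases of the policy.
2. A small reward moves the optimal $p$ along the kernel of $G^\top$. The multipliers stay bounded, and the displacement is worth about $B^2/(\tau m^3\ln m)$.
3. With $m/200$ products, no algorithm finds a vector well correlated with this kernel.

## 5 SMOOTHED CUTTING-PLANE ALGORITHM

The results of this section are proved in Appendix C.

### 5.1 Preliminary Tools

**Cuts.** Let $d=n+1$, and let $\mathcal Z$ be the probability simplex in $\mathbb R^d$. Put $\lambda(x)=R(x_1,\dots,x_n)$. For $\mu>0$, define
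$$f(x)=D(\lambda(x)),\qquad \Omega(x)=\sum_ix_i\ln(dx_i)\in[0,\ln d],\qquad F=f+\mu\Omega .$$

A *cut* $\ell$ is a convex combination of affine functions $x\mapsto L(\pi,\lambda(x))$. It satisfies $\ell\le f$, and its slope $q_\ell$ lies in $[-B,B]^d$. Let $\mathsf P_\ell$ be the corresponding mixture of trajectory laws. Lemma 3.1 and the convexity of KL give
$$\tau\big\|\sqrt{\mathsf P_\ell}-\sqrt{\mathsf P_{\pi_{\lambda(x)}}}\big\|_2^2\le f(x)-\ell(x).\tag{1}$$
We write $\operatorname{val}(\ell)=\min_{\mathcal Z}(\ell+\mu\Omega)$, which is a lower bound on $\min_{\mathcal Z}F$.

**Low-Dimensional Search.** The next lemma is a standard use of the center-of-gravity method.

**Lemma 5.1.** Let $Q$ be the convex hull of $p$ points of $\mathcal Z$. Suppose that $\mu\ln d\le B$ and $\eta\le B$. With $\mathcal O(p\ln(3B/\eta))$ planner calls, one can find $y\in Q$ and a cut $\ell$ such that $u=\min_Q(\ell+\mu\Omega)$ satisfies
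$$u\le\min_QF\le F(y)\le u+2\eta .$$

**The Smoothed Model.** Fix $\kappa>0$. Let $M$ be a maximum of finitely many cuts, and let $w\in\mathbb R^d$ be positive. With $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma=\operatorname{diag}(w)/(\kappa\mu)$, define
$$\widetilde M_w(x)=\max_{\theta\in\mathbb R^d}\ -\frac1\kappa\ln\mathbb E\exp\big(\kappa\langle\theta,\xi\rangle-\kappa M(x+\xi)\big).$$
The *center* $z$ of $(M,w)$ is the minimizer of $\widetilde M_w+\mu\Omega$ over $\mathcal Z$. Its *potential* $\Psi$ is the minimum value.

**Proposition 5.2.** We have $\widetilde M_w\ge M$. Let $M'\ge M$ and $w'\ge w$, and let $z',\Psi'$ be the center and potential of $(M',w')$.

1. $\Psi'\ge\Psi+\mu\,\mathrm{KL}(z'\|z)$.
2. Suppose that $M'=\max\{M,\ell\}$, that $\ell(z)\ge\widetilde M_w(z)+1/\kappa$, and that $z,z'\le w'$. Then $\Psi'\ge\Psi+1/(3\kappa)$.

**Proposition 5.3.** Let $M=\max_{0\le j<k}\ell_j$ with $k\ge2$, and let $q_j$ be the slope of $\ell_j$. Let $K$ be the covariance matrix of $(\langle q_j-q_1,\xi\rangle)_{j<k}$. For every $s>0$,
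$$\widetilde M_w\le M+s\sqrt{2\ln(2k)}+\frac1{2\kappa}\ln\det(I+K/s^2).$$

### 5.2 The Method

For $\varepsilon\le\tau\le B$ and a large absolute constant $C$, set
$$\iota=\ln\frac{edB}{\varepsilon},\qquad T=\Big\lceil C\iota^4\min\Big\{n,\Big(\frac{B^2}{\tau\varepsilon}\Big)^{1/3}\Big\}\Big\rceil,$$
$$\delta=\frac{\tau\varepsilon^2}{2500B^2},\qquad \mu(\Delta)=\frac{\max\{\varepsilon,\Delta/2\}}{2\ln d}.$$

**Algorithm 1 (one phase).** The input is $\Delta$, a point $y_0$ and a cut $\ell_0$. Set $\mu=\mu(\Delta)$, $\kappa=T/(4\Delta)$, $\eta=\Delta/(16T)$ and $v_0=\operatorname{val}(\ell_0)$. Start with $M=\ell_0$ and $w=\mathbf 1/d$. For $k=1,2,\dots$, do the following.

1. Compute the center $z$ and potential $\Psi$ of $(M,w)$. While $z\not\le w$ and $\Psi\le v_0+\Delta$, replace $w_i$ by $2z_i$ wherever $z_i>w_i$, and recompute $z$ and $\Psi$.
2. Let $Q_k$ be the convex hull of $z$, $y_0$ and the points $y_{k-2^i}$ with $2^i<k$. Apply Lemma 5.1 to $Q_k$ to obtain $y_k,\ell_k,u_k$.
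3. If $u_k\le\Psi+1/\kappa$, stop. Return $y_k$ and a convex combination $\ell$ of $\ell_0,\dots,\ell_{k-1}$ with $\operatorname{val}(\ell)=\min_{\mathcal Z}(M+\mu\Omega)$. Such a combination exists by the minimax theorem.
4. Replace $M$ by $\max\{M,\ell_k\}$.

**Algorithm 2 (dual method).**

1. Let $y=\mathbf 1/d$ and $\Delta=3B$. Let $\ell$ be the cut from a planner call at $\lambda(y)$ with tolerance $B$.
2. While $\Delta>\delta$, update $(y,\ell)$ by Algorithm 1 and then halve $\Delta$.
3. Return $\lambda=\lambda(y)$ and the policy of a planner call at $\lambda$ with tolerance $\delta$.

## 6 CONVERGENCE ANALYSIS

The proofs for this section are in Appendix D.

**Proposition 6.1.** Suppose that $\delta\le\Delta\le3B$ and $F(y_0)-\operatorname{val}(\ell_0)\le\Delta$. Then Algorithm 1 stops within $T$ iterations, and its output satisfies $F(y)-\operatorname{val}(\ell)\le\Delta/4$.

The argument runs as follows.

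1. Each cut raises the potential by a fixed amount, which limits the number of iterations.
2. The points $y_{k-2^i}$ make the trajectory laws move little at every dyadic time scale. Hence all of them are dominated by one measure of small mass. The same holds for the centers.
3. The increments of the slopes then factor through these two measures, which bounds their nuclear norm. This makes the determinant in Proposition 5.3 small.

**Theorem 6.2.** Let $0<\varepsilon\le\tau\le B$. Algorithm 2 returns $(\pi,\lambda)$ with $\operatorname{Gap}(\pi,\lambda)\le\varepsilon$ after
$$\mathcal O\Big(\iota^7\min\Big\{n,\Big(\frac{B^2}{\tau\varepsilon}\Big)^{1/3}\Big\}\Big)$$
planner calls. Under Assumption 2.1, all three error measures are then at most $3\varepsilon$.

Theorems 4.1 and 6.2 agree up to logarithmic factors whenever $\tau\le B$ and $\varepsilon\le c\tau/\ln(2n)$. For fixed $\gamma$, they also determine the optimal number of NPG iterations up to such factors.

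Lowering the temperature gives a single-policy guarantee for the standard CMDP. Its exponent is the one known for matrix games.

**Corollary 6.3.** Let $|\mathcal A|\ge2$ and $\varepsilon\le B$. Suppose that the unregularized problem, with value $V_0^\star$, has an optimal multiplier of $\ell_1$-norm at most $R/2$. Then $\widetilde{\mathcal O}((BH\ln|\mathcal A|/\varepsilon)^{2/3})$ planner calls give a policy with $|V_0^\pi-V_0^\star|\le\varepsilon$ and $\operatorname{viol}(\pi)\le2\varepsilon/R$.

## 7 CONCLUSION

With many constraints, the optimal rate of the dual approach to entropy-regularized CMDPs is $T^{-3}$ in value and $T^{-3/2}$ in policy distance. These are statements about oracle calls. Our method computes centroids and Gaussian integrals between calls, and we do not bound that cost. An efficient implementation, the exact logarithmic factors, and the optimal dependence of the NPG iteration count on $H$ remain open.

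## References

- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.
- Dereziński, M., Mahoney, M. W., Meyer, R. A., and Musco, C. (2026). From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545.
- Gladin, E., Lavrik-Karmazin, M., Zainullina, K., Rudenko, V., Gasnikov, A., and Takáč, M. (2023). Algorithm for constrained Markov decision process with linear convergence. *AISTATS*.
- Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.
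- Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.
- Karmarkar, I., O'Carroll, L., and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Kornowski, G. and Shamir, O. (2024). The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.
- Li, T., Guan, Z., Zou, S., Xu, T., Liang, Y., and Lan, G. (2021). Faster algorithm and sharper analysis for constrained Markov decision process. arXiv:2110.10351.
- Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
- Loginov, T., Gasnikov, A., Dorn, Y., et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
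- Lu, M., Lin, M. Q., Chen, M., and Vaswani, S. (2026). Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524.
- Martínez-Rubio, D. and Guzmán, C. (2026). Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Wu, W. and Fang, C. (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- Ying, D., Ding, Y., and Lavaei, J. (2022). A dual approach to constrained Markov decision processes with entropy regularization. *AISTATS*.

## A Proofs of Results in Section 3

**Proof of Lemma 3.1.** The two trajectory laws differ only in their action probabilities. The chain rule gives
$$\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})=\mathbb E_\pi\sum_t\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi'(\cdot|s_t)\big).\tag{2}$$
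Now apply Lemma E.1 to the reward $r+\lambda^\top\mathbf g$. ∎

**Proof of Proposition 3.2.** Keep only the term $t=0$ in (2) and use Pinsker's inequality. This shows that both $\tau\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi^\star})$ and $\tau\mathrm{KL}(\mathsf P_{\pi^\star}\|\mathsf P_\pi)$ are at least $E_{\rm pol}(\pi)$. Lemma 3.1 then gives
$$V^\star-V_\tau^\pi+\tfrac R2\operatorname{viol}(\pi)\ge V^\star-L(\pi,\lambda^\star)\ge E_{\rm pol}(\pi).\tag{3}$$
Since $\pi^\star$ is feasible,
$$E_{\rm dual}(\lambda)\ge D(\lambda)-L(\pi^\star,\lambda)\ge E_{\rm pol}(\pi_\lambda).$$
This proves part 1.

By (3), $\operatorname{Gap}(\pi,\lambda)\ge E_{\rm dual}(\lambda)+E_{\rm pol}(\pi)+\frac R2\operatorname{viol}(\pi)$, and each term is nonnegative. Also $V^\star-V_\tau^\pi\le\operatorname{Gap}(\pi,\lambda)$ and $V_\tau^\pi-V^\star\le\frac R2\operatorname{viol}(\pi)$. Part 2 follows. ∎

## B Proof of Theorem 4.1

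Let $G$ be an $m\times(m-1)$ matrix of independent standard Gaussians. Almost surely $\ker G^\top$ is a line. Let $h$ be its unit vector with $h_1\ge0$.

**Lemma B.1.** Suppose that an algorithm makes $k<m/2$ adaptive products with $G$ or $G^\top$ and outputs a unit vector $v$. Then
$$\mathbb E\langle v,h\rangle^2\le\frac{k+1}{m-2k}.$$

*Proof.* Fix the random seed and put $A=G^\top$. We maintain subspaces $V\subseteq\mathbb R^m$ and $W\subseteq\mathbb R^{m-1}$ on which $A$ and $A^\top$, respectively, have been revealed. A query $A^\top x$ adds $x$ to $W$. A query $Ap$ adds $p$ to $V$. In that case we also add $Ap$ to $W$ and reveal $A^\top Ap$ for free. Thus $AV\subseteq W$ and $\dim V+\dim W\le2k$.

Given everything revealed, $\Pi_{W^\perp}A|_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $W^\perp$. This follows by induction. Each revelation exposes at most one row or column of this block, in bases determined by the past.

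The subspace
$$\mathcal N=\{z\in V^\perp:\Pi_WAz\in AV\}$$
is determined by what has been revealed, and $\dim\mathcal N\ge m-2k$. A vector $z\in V^\perp$ belongs to $\Pi_{V^\perp}\ker A$ exactly when $Az\in AV$. Therefore
$$\operatorname{span}(\Pi_{V^\perp}h)=\{z\in\mathcal N:\Pi_{W^\perp}Az=0\}.$$
The conditional law of the right side is invariant under rotations of $\mathcal N$, and its dimension is at most one. So the next unit vector $v'\perp V$ added to $V$ satisfies $\mathbb E\langle v',h\rangle^2\le1/(m-2k)$.

Treat the output as one more query, and sum over the at most $k+1$ orthonormal vectors added to $V$. ∎

**The instance.** Put
$$\sigma=\frac1{8\sqrt{\ln m}},\qquad \alpha=\frac{250\,m\sqrt{\tau\varepsilon}}{H\sigma}.$$
For small $c$, the hypotheses give $\alpha\le R/(42\sqrt m)$.

There are $m+1$ gadgets, indexed by $s=0,\dots,m$. Gadget $s$ has a decision state $s$ and two absorbing states $(s,\pm1)$. Action $a\in\{\pm1\}$ at $s$ leads to $(s,a)$. There, both actions repeat the reward and utilities of the pair $(s,a)$.

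Gadget $0$ has initial mass $1/2$, and every other gadget has mass $1/(2m)$. Within a gadget, half of the mass is on the decision state and a quarter is on each absorbing state.

The constraints are indexed by $(i,\pm)$ with $i\le m-1$, and all thresholds equal $H/2$. We set
$$r(0,a)=\frac R2-\frac{aR}4,\qquad g_{i,\pm}(0,a)=\frac{1+a}2,$$
and for $s\ge1$,
$$r(s,a)=\frac R2+a\sigma\alpha\,\mathbf 1\{s=1\},\qquad g_{i,\pm}(s,a)=\frac12\pm a\sigma G_{si}.$$
Any remaining constraints have utility identically $1$. All rewards lie in $[0,R]$.

Write $p_s=\pi(1|s)-\pi(-1|s)$ and $p=(p_1,\dots,p_m)$. Then
$$U^\pi_{i,\pm}-\frac H2=\frac H8p_0\pm\frac{H\sigma}{4m}(G^\top p)_i.\tag{4}$$
Taking $p_0=1/2$ and $p=0$ gives the Slater margin $H/16$.

For a multiplier $\lambda$, put $x_i=\lambda_{i,+}-\lambda_{i,-}$. The policy $\pi_\lambda$ is uniform at absorbing states, and
$$p=\tanh\frac{H\sigma(\alpha e_1+Gx)}\tau,\qquad p_0=\tanh\frac{H(\sum_{i,\pm}\lambda_{i,\pm}-R/2)}{2\tau}.\tag{5}$$
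Each Lagrangian query can be answered with one product, either $Gx$ or $G^\top p$.

**The optimal policy.** Let $t_0=H\sigma\alpha h_1/\tau=250\,mh_1\sqrt{\varepsilon/\tau}$. There is a unique $t\in[0,1/\|h\|_\infty)$ with $\langle h,\operatorname{artanh}(th)\rangle=t_0$, and it satisfies $t\le t_0$. The vector
$$v=\frac{\tau}{H\sigma}\operatorname{artanh}(th)-\alpha e_1$$
is orthogonal to $h$. Hence $Gx^\star=v$ has a solution.

We claim that $\|v\|_2^2/\|x^\star\|_2^2$ has the $\chi^2_2$ distribution. Write $G=OS$ with $S=(G^\top G)^{1/2}$. The matrix $O$ is independent of $S$. Given $h$, its columns form a uniformly random orthonormal basis of $h^\perp$. Since $v$ depends only on $h$, the vector $O^\top v/\|v\|_2$ is uniform on the sphere and independent of $S$.

Now $x^\star=S^{-1}O^\top v$. By rotation invariance, $\|x^\star\|_2^2/\|v\|_2^2$ has the law of $[(G^\top G)^{-1}]_{11}$. This entry is the inverse squared distance from the first column of $G$ to the span of the other $m-2$ columns. The claim follows.

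The line spanned by $h$ is uniformly distributed. For large $m$, the following therefore hold together with probability at least $0.97$:
$$\max_{s,i}|G_{si}|\le4\sqrt{\ln m},\qquad \|h\|_\infty\le4\sqrt{\frac{\ln m}m},$$
$$\frac1{50}\le\sqrt m\,h_1\le3,\qquad \|x^\star\|_2\le10\|v\|_2 .$$
Call this event $\mathcal E$. On $\mathcal E$ the utilities lie in $[0,1]$, and
$$t_0\|h\|_\infty\le3000\sqrt{\varepsilon\ln m/\tau}\le1/2 .$$
Since $\operatorname{artanh}y\le1.1y$ on $[0,1/2]$, we get
$$t\ge\frac{t_0}{1.1}\ge\frac5{1.1}\sqrt{\frac{m\varepsilon}\tau},\qquad \|v\|_2\le2.1\alpha,\qquad \|x^\star\|_1\le21\sqrt m\,\alpha\le\frac R2.\tag{6}$$

Choose $\lambda^\star\ge0$, supported on the pairs $(i,\pm)$, with differences $x^\star$ and total mass $R/2$. By (5), $\pi_{\lambda^\star}$ has $p=th$ and $p_0=0$. By (4), all paired constraints are then tight. So Assumption 2.1 holds on $\mathcal E$.

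**The error.** Run the algorithm on the random instance, with its behavior extended arbitrarily to instances outside $\mathcal E$. The bias vector of $\pi_\lambda$ can be computed from the output with one more product. Apply Lemma B.1 and Markov's inequality to the bias vectors of $\pi$ and $\pi_\lambda$. For large $m$, with probability at least $0.97$, both satisfy $\langle p,h\rangle^2\le\|p\|_2^2/2$.

Such a vector has $\|p-th\|_2^2\ge t^2/2$. On $\mathcal E$, inequality (6) gives, for both policies,
$$E_{\rm pol}\ge\frac\tau{8m}\|p-th\|_2^2\ge\frac{\tau t^2}{16m}>\varepsilon .$$
By Proposition 3.2, all three errors exceed $\varepsilon$. This event and $\mathcal E$ occur together with probability at least $0.94$. Averaging over $G$ yields a fixed instance with the required properties. ∎

## C Proofs of Results in Section 5

**Proof of Lemma 5.1.** Work in barycentric coordinates, starting from the whole simplex. At step $i$, call the planner with tolerance $\eta$ at the centroid $x_i$ of the remaining set. Add $\mu\Omega$ to the resulting cut, and call the sum $\beta_i$. Keep the points where $\beta_i<\beta_i(x_i)$.

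The kept set is convex and omits the centroid. By Lemma E.2, its volume shrinks by a factor of at most $1-1/e$. After $\mathcal O(p\ln(3B/\eta))$ steps, the relative volume is below $(\eta/3B)^{p-1}$.

Let $x^\circ$ minimize $\beta=\max_i\beta_i$, whose range has length at most $3B$. Shrink the simplex towards $x^\circ$ by the factor $\eta/(3B)$. Some point $x$ of this copy was discarded at some step $i$. Hence
$$\beta_i(x_i)\le\beta(x)\le\beta(x^\circ)+\eta .$$
Let $y$ be the query with the smallest $\beta_i(x_i)$. Then $F(y)\le\min_Q\beta+2\eta$. The minimax theorem gives a convex combination $\ell$ of the cuts with $\min_Q(\ell+\mu\Omega)=\min_Q\beta$. ∎

**Proof of Proposition 5.2.** Choosing $\theta\in\partial M(x)$ shows that $\widetilde M_w\ge M$.

The logarithm of the expectation that defines $\widetilde M_w$ is smooth and coercive in $\theta$, with positive definite Hessian. So the maximizer is unique and depends smoothly on $x$. In particular, $\widetilde M_w$ is differentiable.

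Fix any point $z$, and let $\theta$ be its maximizer. Let $\nu$ be the law of $\xi$ reweighted by $\exp(\kappa\langle\theta,\xi\rangle-\kappa M(z+\xi))$. Optimality of $\theta$ means that $\mathbb E_\nu\xi=0$. Define
$$\phi(x)=\mathbb E\exp\big(\kappa\langle\theta,x+\xi-z\rangle-\kappa M(x+\xi)\big).$$
This function is log-concave by Lemma E.2, and $\nabla\ln\phi(z)=\Sigma^{-1}\mathbb E_\nu\xi=0$. Thus
$$\phi\le\phi(z)=e^{-\kappa\widetilde M_w(z)}.$$

*Part 1.* Let $\Sigma'$ be the covariance for $w'$. Write the corresponding noise as $\xi'=\xi+\zeta$, where $\zeta$ is an independent centered Gaussian. Using the same $\theta$ in the definition of $\widetilde M'_{w'}(x)$ gives
$$\widetilde M'_{w'}(x)\ge\langle\theta,x-z\rangle-\tfrac1\kappa\ln\mathbb E\phi(x+\zeta)\ge\widetilde M_w(z)+\langle\theta,x-z\rangle.\tag{7}$$
Taking $(M',w')=(M,w)$ shows that $\widetilde M_w$ is convex, with gradient $\theta$ at $z$.

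From now on, let $z$ be the center. It lies in the relative interior of $\mathcal Z$. Its optimality condition reads
$$\langle\theta,x-z\rangle+\mu\Omega(x)-\mu\Omega(z)=\mu\,\mathrm{KL}(x\|z)\qquad(x\in\mathcal Z).\tag{8}$$
Combining (7) and (8) at $x=z'$ proves part 1.

*Part 2.* Since $\mathbb E_\nu\xi=0$,
$$0\le\mathrm{KL}(\nu\|\mathcal N(0,\Sigma))=\kappa\widetilde M_w(z)-\kappa\,\mathbb E_\nu M(z+\xi).$$
Draw $\xi\sim\nu$, and let $t$ be $M(z+\xi)$ plus an independent exponential variable of mean $1/\kappa$. The pair $(\xi,t)$ has a log-concave density. The affine function $t-\ell(z+\xi)$ has mean at most $\widetilde M_w(z)+1/\kappa-\ell(z)\le0$.

Define $\phi'$ like $\phi$, with $M'$ in place of $M$ and with the same $\theta$ and $\Sigma$. Lemma E.2 gives
$$\phi'(z)/\phi(z)=\Pr\big(t\ge\ell(z+\xi)\big)\le1-1/e .$$
Both ratios $\phi'(z\pm\zeta)/\phi(z)$ lie in $[0,1]$. By log-concavity, their product is at most $(1-1/e)^2$. Their sum is therefore at most $1+(1-1/e)^2<2e^{-1/3}$. Averaging over $\zeta$,
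$$\mathbb E\exp\big(\kappa\langle\theta,\xi'\rangle-\kappa M'(z+\xi')\big)\le\exp\big(-\tfrac13-\kappa\widetilde M_w(z)\big).\tag{9}$$

Put $v=z'-z$, and use $\theta-\Sigma'^{-1}v/\kappa$ in the definition of $\widetilde M'_{w'}(z')$. Shifting the Gaussian by $v$ shows that the resulting expectation equals the left side of (9) multiplied by
$$\exp\big(-\kappa\langle\theta,v\rangle+\tfrac12v^\top\Sigma'^{-1}v\big).$$
Hence
$$\widetilde M'_{w'}(z')\ge\widetilde M_w(z)+\frac1{3\kappa}+\langle\theta,v\rangle-\frac\mu2\sum_i\frac{v_i^2}{w_i'}.$$
Because $z,z'\le w'$, Taylor's theorem gives $\mathrm{KL}(z'\|z)\ge\frac12\sum_iv_i^2/w_i'$. Part 2 now follows from (8). ∎

**Proof of Proposition 5.3.** Let $\chi_j=\langle q_j-q_1,\xi\rangle$. Then
$$M(x+\xi)\le M(x)+\langle q_1,\xi\rangle+\|\chi\|_\infty .$$
Average over $\pm\xi$ and use $\cosh\ge1$. For every $\theta$,
$$\mathbb Ee^{\kappa\langle\theta,\xi\rangle-\kappa M(x+\xi)}\ge e^{-\kappa M(x)}\,\mathbb Ee^{-\kappa\|\chi\|_\infty}.$$

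Insert the weight $e^{-\|\chi\|_2^2/(2s^2)}\le1$ in the last expectation. This weight has mean $\det(I+K/s^2)^{-1/2}$. Under the reweighted law, $\chi$ is a centered Gaussian with covariance at most $s^2I$. The mean of $\|\chi\|_\infty$ under that law is at most $s\sqrt{2\ln(2k)}$. Jensen's inequality completes the proof. ∎

## D Proofs of Results in Section 6

**Proof of Proposition 6.1.** We use the bounds $\Delta/\mu\le4\ln d$, $\mu\ln d\le B$ and $1/\mu\le2\iota/\varepsilon$. We also have $\ln T=\mathcal O(\iota)$. This last estimate hides a term $\ln C$, which does not affect the choice of a large $C$ below.

*Step 1: the number of iterations.* Each pass of the while loop at least doubles a coordinate of $w$, and no coordinate exceeds $2$. So the phase contains at most $d\log_2(2d)$ passes.

We always have $\Psi\ge v_0$. Since $y_0\in Q_k$, we also have $u_k\le F(y_0)\le v_0+\Delta$.

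Suppose that iteration $k$ does not stop. Then $\Psi<v_0+\Delta$, so the while loop ended with $z\le w$. Since $z\in Q_k$,
$$\ell_k(z)+\mu\Omega(z)\ge u_k>\Psi+1/\kappa .$$
By Proposition 5.2(2), the potential grows by at least $1/(3\kappa)$ between consecutive iterations that do not stop. There are at most $3\kappa\Delta+1\le T-1$ such iterations.

Let $k\le T$ be the last iteration. From now on, $M$ and $w$ have their final values.

*Step 2: the mass of $w$.* List all centers computed in the phase, in order. Their potentials are nondecreasing. Those with potential at most $v_0+\Delta$ form an initial segment, and only these can change $w$.

By Proposition 5.2(1), along any subsequence of this segment the squared increments of $\sqrt z$ sum to at most $\Delta/\mu$. The segment has length at most $T+d\log_2(2d)$. Since $w_i\le1/d+2\max z_i$, with the maximum taken over the segment, Lemma E.3 gives
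$$\|w\|_1=\mathcal O(\iota^3).\tag{10}$$

*Step 3: the trajectory laws.* Write $\mathsf P_j=\mathsf P_{\ell_j}$. Let $1\le j<j'<k$, where $j'-j$ is a power of two. Then $y_j$ lies in both $Q_j$ and $Q_{j'}$, so
$$f(y_j)-\ell_j(y_j)\le2\eta,\qquad f(y_j)-\ell_{j'}(y_j)\le u_j-u_{j'}+2\eta .$$
Apply (1) twice at $y_j$ to obtain
$$\tau\big\|\sqrt{\mathsf P_{j'}}-\sqrt{\mathsf P_j}\big\|_2^2\le2(u_j-u_{j'})+8\eta .$$
Every $u_j$ lies in $[v_0-2\eta,\ v_0+\Delta]$. Along each progression $1,\,1+2^i,\,1+2\cdot2^i,\dots$, the squared increments of $\sqrt{\mathsf P_j}$ therefore sum to at most $3\Delta/\tau$.

Let $\bar{\mathsf P}=\max_{1\le j<k}\mathsf P_j$, taken pointwise. Lemma E.3 gives
$$\sum_\omega\bar{\mathsf P}(\omega)=\mathcal O\big(\iota^3(1+\mu/\tau)\big).$$
Let $N_0=\lceil H\ln T\rceil$. The length $N$ has the same geometric law under every $\mathsf P_j$. Hence
$$\sum_{\omega:\,N>N_0}\bar{\mathsf P}N^2\le T\gamma^{N_0}\,\mathbb E(N_0+N)^2=\mathcal O(N_0^2).$$
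Combining the two estimates,
$$\sum_\omega\bar{\mathsf P}N^2=\mathcal O\big(H^2\iota^5(1+\mu/\tau)\big).\tag{11}$$

*Step 4: the determinant.* We show that $\widetilde M_w\le M+\Delta/8$. For $k=1$, the model is affine and $\widetilde M_w=M$. Otherwise, apply Proposition 5.3 with $s=\Delta/(16\sqrt{2\ln(2T)})$. It suffices to prove
$$\ln\det(I+K/s^2)\le T/32.\tag{12}$$

We have $K/s^2=ZZ^\top$, where
$$Z_{ji}=\varsigma\,(q_j-q_1)_i\sqrt{w_i},\qquad \varsigma^2=\frac1{s^2\kappa\mu}=\mathcal O\Big(\frac{\iota}{T\Delta\mu}\Big).$$
The bounds $\|q_j\|_\infty\le B$, $\Delta\ge\delta$ and (10) give $\ln(1+\|Z\|_F^2)=\mathcal O(\iota)$. Since $Z$ has $d$ columns, the left side of (12) is $\mathcal O(d\iota)$. This proves (12) when the minimum in the definition of $T$ equals $n$.

In the other case, delete rows $0$ and $1$ of $Z$. Row $1$ is zero, and row $0$ contributes at most $\ln(1+\|Z\|_F^2)=\mathcal O(\iota)$. The remaining matrix factors as $Z'=\varsigma SXY$. Here $S$ is the lower triangular all-ones matrix, and
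$$X_{j\omega}=\frac{\mathsf P_j(\omega)-\mathsf P_{j-1}(\omega)}{\sqrt{\bar{\mathsf P}(\omega)}},\qquad Y_{\omega i}=R\sqrt{\bar{\mathsf P}(\omega)}\,g_i(\omega)\sqrt{w_i}.$$
We omit trajectories with $\bar{\mathsf P}(\omega)=0$ and set $g_d=0$. The three factors are bounded as follows.

- Since $|X_{j\omega}|\le2\big|\sqrt{\mathsf P_j(\omega)}-\sqrt{\mathsf P_{j-1}(\omega)}\big|$, Step 3 gives $\|X\|_F^2\le12\Delta/\tau$.
- By (10) and (11), $\|Y\|_F^2=\mathcal O(B^2\iota^8(1+\mu/\tau))$.
- Halving $S$ leaves two triangular blocks and an all-ones block of nuclear norm at most $T/2$. Recursion gives $\|S\|_*=\mathcal O(T\iota)$.

Use $\ln(1+y^2)\le2\sqrt y$, Lemma E.4 and $\|XY\|_*\le\|X\|_F\|Y\|_F$. They yield
$$\big(\ln\det(I+Z'Z'^\top)\big)^4\le16\,\varsigma^2\|S\|_*^2\|X\|_F^2\|Y\|_F^2 .$$
The right side is
$$\mathcal O\Big(\iota^{11}\,\frac{TB^2}\tau\Big(\frac1\mu+\frac1\tau\Big)\Big)=\mathcal O\Big(\iota^{12}\,\frac{TB^2}{\tau\varepsilon}\Big).$$
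This is at most $(T/64)^4$ when $C$ is large, which proves (12).

*Step 5: the output.* The stopping rule and Step 4 give
$$F(y_k)\le u_k+2\eta\le\Psi+\frac1\kappa+2\eta\le\operatorname{val}(\ell)+\frac\Delta8+\frac{4\Delta}T+\frac{\Delta}{8T}.$$
The last expression is at most $\operatorname{val}(\ell)+\Delta/4$. ∎

**Proof of Theorem 6.2.** We claim that $F(y)-\operatorname{val}(\ell)\le\Delta$, with $\mu=\mu(\Delta)$, each time the loop condition is tested.

Initially this holds because $\Omega(y)=0$, the tolerance is $B$, and a cut varies by at most $2B$ on $\mathcal Z$. A phase reduces the difference to $\Delta/4$. Replacing $\mu(\Delta)$ by $\mu(\Delta/2)$ does not increase $F(y)$, and it lowers $\operatorname{val}(\ell)$ by at most $\Delta/8$. This proves the claim.

There are $\mathcal O(\iota)$ phases. Each has at most $T$ iterations, and each iteration makes $\mathcal O(\iota^2)$ planner calls. This gives the stated count.

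At the end, $\mu\ln d=\varepsilon/2$ and $F(y)-\operatorname{val}(\ell)\le\delta$. Consequently,
$$f(y)-\ell(y)\le\delta,\qquad \min_{\mathcal Z}\ell\ge f(y)-\delta-\varepsilon/2 .$$
Let $\hat\ell$ be the cut of the returned policy $\pi$. It also satisfies $f(y)-\hat\ell(y)\le\delta$. By (1),
$$\big\|\sqrt{\mathsf P_\ell}-\sqrt{\mathsf P_{\hat\ell}}\big\|_2\le2\sqrt{\delta/\tau}.$$
The Cauchy–Schwarz inequality and $\mathbb EN^2\le2H^2$ then give
$$\|q_\ell-q_{\hat\ell}\|_\infty\le R\sum_\omega|\mathsf P_\ell-\mathsf P_{\hat\ell}|\,N\le6B\sqrt{\delta/\tau}.$$
The simplex has $\ell_1$-diameter $2$, so
$$V_\tau^\pi-R\operatorname{viol}(\pi)=\min_{\mathcal Z}\hat\ell\ge f(y)-2\delta-\frac\varepsilon2-12B\sqrt{\delta/\tau}\ge D(\lambda)-\varepsilon .$$
Thus $\operatorname{Gap}(\pi,\lambda)\le\varepsilon$. Proposition 3.2 gives the last assertion. ∎

**Proof of Corollary 6.3.** Apply Theorem 6.2 with both the temperature and the accuracy equal to $\varepsilon/(1+H\ln|\mathcal A|)$. The discounted entropy lies in $[0,H\ln|\mathcal A|]$, and $D(\lambda)\ge V_0^\star$. Hence
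$$V_0^\pi-R\operatorname{viol}(\pi)\ge V_0^\star-\varepsilon .$$
The optimal multiplier gives $V_0^\pi\le V_0^\star+\frac R2\operatorname{viol}(\pi)$. The two inequalities imply both claims. ∎

## E Supporting Lemmas

We also use the standard inequality $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$ throughout.

**Lemma E.1** (Soft sub-optimality; Mei et al., 2020). Let $\pi^\circ$ be the soft-optimal policy of an unconstrained MDP. For every policy $\pi$,
$$V_\tau^{\pi^\circ}-V_\tau^\pi=\tau\,\mathbb E_\pi\sum_t\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi^\circ(\cdot|s_t)\big).$$

**Lemma E.2** (Prékopa; Grünbaum; see Lovász and Vempala, 2007). Convolutions of log-concave functions are log-concave. Under a log-concave density, every closed half-space that contains the mean has probability at least $1/e$.

**Lemma E.3** (Rademacher–Menshov). Let $x_0,\dots,x_J$ be square-summable vectors. Suppose that, for every $i\ge0$,
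$$\sum_j\|x_{(j+1)2^i}-x_{j2^i}\|_2^2\le E .$$
Then their entrywise maximum satisfies
$$\big\|\max_j|x_j|\big\|_2\le\|x_0\|_2+\lceil\log_2(J+1)\rceil\sqrt E .$$

*Proof.* By the binary expansion of $j$, the vector $x_j-x_0$ is a sum of at most one increment from each scale $i$. Entrywise, that increment is bounded in absolute value by the square root of the sum of all squared increments at scale $i$. This bounding vector has norm at most $\sqrt E$. The triangle inequality gives the result. ∎

**Lemma E.4** (Horn's inequality; Horn and Johnson, 1991, Section 3.3). For matrices $A$ and $A'$, with singular values $\sigma_j$ in decreasing order,
$$\sum_j\sigma_j(AA')^{1/2}\le\sum_j\big(\sigma_j(A)\sigma_j(A')\big)^{1/2}\le\big(\|A\|_*\|A'\|_*\big)^{1/2}.$$
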